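# Optimal Range and Critical Rate of the Field-Uniform TAP Equations for the Sherrington–Kirkpatrick Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adhikari, Brennecke, von Soosten and Yau proved the TAP equations and their hierarchical version for the SK model with mean square error $O(1/N)$, uniformly in the external field, for $t=\beta^2<\log 2$. We show that these field-uniform bounds hold if and only if $t\le 1$. At $t=1$, a suitable field of order $N^{-1/3}$ makes the mean square error of exact order $N^{-1}$ in the hierarchical equation, and of exact order $N^{-4/3}$ in its analogue for the two point functions. For every $t>1$, a suitable field of order $N^{-1/2}$ makes all three errors of order one. The upper bounds rest on a correlation estimate that is uniform up to the critical point. It shows in particular that the spin glass susceptibility at $t=1$ is $O(N^{1/3})$, uniformly in the field.

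## 1 Introduction

The Sherrington–Kirkpatrick (SK) model is the Gibbs measure $\langle\cdot\rangle$ on $\{-1,1\}^N$ with weights proportional to $e^{H_N}$, where
$$H_N(\sigma)=\sum_{i<j}g_{ij}\sigma_i\sigma_j+h\sum_i\sigma_i .$$
The couplings $g_{ij}=g_{ji}$ are independent centered Gaussians of variance $t/N$, and $g_{ii}=0$. We write $m_i=\langle\sigma_i\rangle$, $m_{ij}=\langle\sigma_i\sigma_j\rangle-m_im_j$ and $q_N=N^{-1}\sum_i m_i^2$. A superscript $(i)$ means that spin $i$ has been deleted, and $R_{1,2}=N^{-1}\sigma^1\cdot\sigma^2$ is the overlap of two replicas.

We study the errors in the Thouless–Anderson–Palmer equations [TAP] and in their hierarchical (cavity) versions. For $i\ne j$, these are
$$\begin{aligned}
\mathcal T_i&=m_i-\tanh\Big(h+\sum_k g_{ik}m_k-t(1-q_N)m_i\Big),\\
\mathcal E_i&=m_i-\tanh\Big(h+\sum_{k\neq i} g_{ik}m_k^{(i)}\Big),\\
\mathcal E_{ij}&=m_{ij}-\operatorname{sech}^2\Big(h+\sum_{k\ne i} g_{ik}m_k^{(i)}\Big)\sum_{l\ne i} g_{il}m_{lj}^{(i)}.
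\end{aligned}$$

Talagrand [Tal1] and Chatterjee [Cha] established TAP equations at high temperature. Adhikari, Brennecke, von Soosten and Yau [ABSY, Theorem 1.1 and Corollary 1.4] proved that, for $t<\log2$,
$$\sup_h\mathbb E\,\mathcal E_i^2\le \frac{C_t}{N},\qquad \sup_h\mathbb E\,\mathcal T_i^2\le \frac{C_t}{N},\qquad \sup_h\mathbb E\,\mathcal E_{ij}^2\le \frac{C_{t,\epsilon}}{N^{1+\epsilon}}.\tag{1.1}$$
The uniformity in $h$ comes from their method, which pins one spin after another and so keeps changing the field.

Much more is now known away from the critical point. Lopatto [Lop] proved replica symmetry up to the de Almeida–Thouless line. Kusuoka and Nakajima [KN] proved overlap concentration at rate $1/N$ on compact subsets of the strict de Almeida–Thouless region with $h>0$. Franz [Fr, Proposition 5] combined the pinning identity with the Gaussian Poincaré inequality. For $t<1$, his argument bounds $\sum_j\mathbb E\,m_{ij}^2$ by $(1-t)^{-1}$ in any field. None of these estimates is uniform near $(t,h)=(1,0)$.

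At that point, Du and Huang [DH, Theorem 1.5] proved Talagrand's conjecture $\mathbb E\langle R_{1,2}^2\rangle\asymp N^{-2/3}$, together with an exponential moment bound. Chatterjee had shown earlier that $\mathbb E\langle|R_{1,2}|^3\rangle\ge c/N$ there [Tal2, Proposition 11.7.6]. These results concern $h=0$, where $\mathcal E_i$ and $\mathcal T_i$ vanish identically.

The purpose of this paper is to find out how far (1.1) can be pushed. Our first result exhibits the fields that obstruct it.

**Theorem 1.1.**

(a) *There are $a_0,c>0$ with the following property. If $t=1$ and $h=aN^{-1/3}$ with $0<a\le a_0$, then for $N\ge N_0(a)$,*
$$\mathbb E\,\mathcal E_i^2\ge \frac{ca^2}{N},\qquad \mathbb E\,\mathcal E_{ij}^2\ge \frac{c}{N^{4/3}}.$$

(b) *For every $t>1$ there are $a,c>0$ such that, for $h=aN^{-1/2}$ and all large $N$, each of $\mathbb E\,\mathcal E_i^2$, $\mathbb E\,\mathcal E_{ij}^2$ and $\mathbb E\,\mathcal T_i^2$ is at least $c$.*

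The second result gives matching upper bounds. We measure the distance to the critical point by
$$\rho_*=\min\{1,\ N^{-1/3}+|h|+(1-t)\}.$$

**Theorem 1.2.** *There is a universal constant $C$ such that, for all $N\ge2$, $0\le t\le1$ and $h\in\mathbb R$,*
$$\mathbb E\,\mathcal E_i^2+\mathbb E\,\mathcal T_i^2\le \frac CN .$$
*If moreover $t\ge1/2$, then for $i\ne j$,*
$$\mathbb E\,m_{ij}^2\le\frac{C}{N\rho_*},\qquad \mathbb E\,\mathcal E_{ij}^2\le \frac{C\rho_*}{N}.$$

**Corollary 1.3.** *Each of the first two bounds in (1.1) holds if and only if $t\le1$. At $t=1$ and for large $N$,*
$$\sup_h\mathbb E\,\mathcal E_i^2\asymp N^{-1},\qquad \sup_{|h|\le N^{-1/3}}\mathbb E\,\mathcal E_{ij}^2\asymp N^{-4/3},\qquad \sup_h\mathbb E\,m_{ij}^2\asymp N^{-2/3}.$$

The last lower bound is the result of [DH] at $h=0$. Everything else follows directly from the two theorems.

It may be surprising that the rate $1/N$ survives at $t=1$, where the correlations are much larger than $N^{-1/2}$. The reason is that $\mathcal E_i$ only sees the odd part of a cumulant generating function, with the linear term removed. Its square is therefore cubic in the overlap fluctuations, which have size $N^{-1/3}$.

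The proof of Theorem 1.2 starts from the pinning identity of [ABSY] and the Poincaré argument of [Fr]. At $t=1$, the resulting recursion does not contract. The new step is to keep its deficit. Over about $1/\rho_*$ pinnings, the deficits telescope and are small on average. But large correlations would make the pinned system build up a magnetization, and this produces a large deficit. Telescoping along successive pinnings is familiar from the pinning lemma [Mon, RT]. At $h=0$, our argument gives the upper bound in Talagrand's conjecture without random matrix theory.

**Remark 1.4.** The fields in Theorem 1.1 depend on $N$, so part (b) is consistent with the TAP equations at fixed $h\neq0$ inside the de Almeida–Thouless region. We do not claim that $1/N$ is the true order of $\mathbb E\,\mathcal E_i^2$ at fixed $t<1$. Our bound on $\mathcal E_{ij}$ is $o(1/N)$ only when $\rho_*\to0$, so we do not prove the third bound in (1.1) for all $t\le 1$.

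Section 2 fixes the notation, and Section 3 contains the correlation estimate. Theorems 1.2 and 1.1 are proved in Sections 4 and 5, respectively.

## 2 Notation

We assume $t>0$ and rescale the spins to $x=\sqrt{t/N}\,\sigma$, so that $|x|\le1$ when $t\le1$. Here $|\cdot|$ is the Euclidean norm of a vector or tensor. To any Gibbs measure we attach
$$\mu=\langle x\rangle,\quad \dot x=x-\mu,\quad M=\langle\dot x\otimes\dot x\rangle,\quad q=|\mu|^2,\quad Q=\dot x^1\cdot\dot x^2,\quad \chi=|M|^2 .$$
Note that $|\langle\dot x^{\otimes p}\rangle|^2=\langle Q^p\rangle$. In particular, $\chi=\langle Q^2\rangle$.

For $0\le l<N$, let $\mathcal S_l$ be the system with $N-l$ spins, couplings of variance $t/N$, and fields $h_j=h+\sqrt{tl/N}\,z_j$. The $z_j$ are independent standard Gaussians, and $\mathcal S_0$ is the original model. Put
$$\theta_l=t(N-l)/N,\qquad s_l^2=h^2+tl/N .$$

Fix a site $i$ of $\mathcal S_l$, and let $\xi=\sqrt{N/t}\,(g_{ij})_{j\ne i}$, a standard Gaussian vector. Let $\langle\cdot\rangle_0$ be the Gibbs measure with spin $i$ deleted, and let $\langle\cdot\rangle_\xi$ be its tilt by $e^{\xi\cdot x}$. Given $\sigma_i=\pm1$, the other spins have the law $\langle\cdot\rangle_{\pm\xi}$. Each of these two random measures is distributed as $\mathcal S_{l+1}$.

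For a function $F$ of $\xi$, we write
$$\delta F=\tfrac12\big(F(\xi)-F(-\xi)\big),\qquad\varepsilon F=\tfrac12\big(F(\xi)+F(-\xi)\big).$$
Set $\Psi(\xi)=\log\langle e^{\xi\cdot x}\rangle_0$ and $A=\delta\Psi$. Then $m_i=\tanh(h_i+A)$. If $\phi$ does not depend on $\sigma_i$ and $F(\xi)=\langle\phi\rangle_\xi$, conditioning on $\sigma_i$ gives
$$\begin{gathered}\langle\phi\rangle=\varepsilon F+m_i\,\delta F,\qquad \langle\sigma_i\phi\rangle=\delta F+m_i\,\varepsilon F,\\ \operatorname{Cov}(\phi,\sigma_i)=(1-m_i^2)\,\delta F,\qquad \operatorname{Cov}(\sigma_i\phi,\sigma_i)=(1-m_i^2)\,\varepsilon F.\end{gathered}\tag{2.1}$$

Once a site $i$ is fixed, the symbols $\mu,M,q,\chi,\dots$ refer to $\langle\cdot\rangle_\xi$ and are functions of $\xi$. A subscript $0$ denotes their values at $\xi=0$. We have
$$\nabla\Psi=\mu,\qquad\nabla\mu=M,\qquad\nabla\langle\phi\rangle_\xi=\langle\phi\otimes\dot x\rangle_\xi,\qquad\nabla\delta=\varepsilon\nabla,\qquad\nabla\varepsilon=\delta\nabla .$$

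We write $\bar F=\mathbb E_\xi F$, and $\|\cdot\|_p$ is the $L^p$ norm in $\xi$ alone. In the Hermite decomposition $F=\sum_{p\ge0}F_p$, the odd terms sum to $\delta F$. Moreover, $F_1=\overline{\nabla F}\,\xi$ and
$$\|\nabla F\|_2^2=\sum_p p\|F_p\|_2^2,\qquad \|\nabla^2F\|_2^2=\sum_p p(p-1)\|F_p\|_2^2,\qquad |\overline{\nabla^2F}|^2=2\|F_2\|_2^2 .$$
We also use two standard dimension-free inequalities for $p\ge2$. They are the Poincaré inequality and Meyer's bound on the divergence of a vector field $v$ (see [Nu, Section 1.5]):
$$\|F-\bar F\|_p\le C_p\|\nabla F\|_p,\qquad \|\xi\cdot v-\operatorname{tr}\nabla v\|_p\le C_p\big(\|v\|_p+\|\nabla v\|_p\big).\tag{2.2}$$

Constants $c,C$ are universal unless we say otherwise.

## 3 Bounds on Correlation Functions

Throughout this section, $t\le1$. Our aim is the following estimate.

**Proposition 3.1.** *For all $N$, $t\le 1$ and $h$, the SK Gibbs measure satisfies*
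$$\mathbb E\big[(\rho_*^2+q^2)\chi+\langle Q^4\rangle\big]\le C\rho_*/N.$$

The left side is not the covariance of a fixed observable with $x$, so (2.1) does not apply to it directly. We first replace it by such a covariance. For a parameter $\rho\in[N^{-1/3},1]$, let
$$f(x)=\big(\rho x,\ \rho^{1/2}x^{\otimes2},\ x^{\otimes3}\big),\qquad X=\langle f\rangle,\qquad G=\langle f\otimes\dot x\rangle,\qquad\gamma=|G|^2 .$$

**Lemma 3.2.** *For every probability measure on the unit ball,*
$$\gamma\asymp(\rho^2+q^2)\chi+\langle Q^4\rangle\qquad\text{and}\qquad|X-f(\mu)|^2\le C\gamma/\rho .$$

*Proof.* Expanding $x=\mu+\dot x$ gives
$$U:=\langle x^{\otimes3}\otimes\dot x\rangle=\langle\dot x^{\otimes4}\rangle+U_1+U_2 .$$
Here $U_1$ is a sum of three rearrangements of $\mu\otimes\langle\dot x^{\otimes3}\rangle$, and $U_2$ is a sum of three rearrangements of $\mu\otimes\mu\otimes M$. The terms of $U_2$ have pairwise inner products $q|M\mu|^2\ge0$. Hence
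$$|U_1|^2\le 9q\sqrt{\chi\langle Q^4\rangle},\qquad 3q^2\chi\le|U_2|^2\le9q^2\chi .$$
Similarly, $|\langle x^{\otimes2}\otimes\dot x\rangle|^2\le C(q\chi+\langle Q^3\rangle)$. Since $\rho|Q|^3\le\rho^2Q^2+Q^4$, the upper bound on $\gamma$ follows.

For the lower bound, put $u=\mu\cdot\dot x^2$. Averaging over the first replica gives $\langle u^3Q\rangle=0$. The inner product of $U$ with $\langle\dot x^{\otimes4}\rangle$ is therefore
$$\langle(Q+u)^3Q\rangle=\langle Q^2(Q^2+3uQ+3u^2)\rangle\ge\tfrac14\langle Q^4\rangle .$$
Thus $\langle Q^4\rangle\le16|U|^2$. Solving for $U_2$ and using Young's inequality gives $q^2\chi\le C|U|^2$. The first block of $G$ contributes $\rho^2\chi$.

Finally, $|X-f(\mu)|^2\le C\big((\rho+q)\chi+\langle Q^3\rangle\big)\le C\gamma/\rho$. ∎

Let $\Gamma_l$ be the expectation of $\gamma$ in $\mathcal S_l$, with $\Gamma_N=0$. Fix a site $i$ of $\mathcal S_l$, so that $X$ and $G=\nabla X$ now refer to $\langle\cdot\rangle_\xi$. Split the observable $f$ of $\mathcal S_l$ as $(f',f'')$, where $f''$ collects the entries that carry the index $i$. Then $X=\langle f'\rangle_\xi$. Define
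$$d_l=\Gamma_{l+1}-\theta_l\,\mathbb E(1-m_i^2)^2|\delta X|^2,\qquad S_l=\frac{C_1}N\Big(\rho^2+\frac{\mathbb E|X|^2}{\rho}\Big),$$
where $C_1$ is a large universal constant. We call $d_l$ the deficit. We also set
$$\Pi=\sum_{p\ge2}p\|X_p\|_2^2=\|G-\bar G\|_2^2,\qquad r=|\bar\mu|,\qquad b=\tanh(h_i+\bar\mu\cdot\xi),$$
$$Y=|\varepsilon\mu-\bar\mu|+|\delta\mu-\bar M\xi|+|m_i\,\delta\mu|+|A-\bar\mu\cdot\xi| .$$

**Lemma 3.3.** *We have $\mathbb E|\langle f''\rangle|^2\le S_l$, and*
$$\Gamma_l\le\Gamma_{l+1}-d_l+S_l,\tag{3.1}$$
$$d_l\ge\tfrac23\mathbb E\,\Pi+\max\big\{\mathbb E\,m_i^2|\delta X|^2,\ (1-\theta_l)\mathbb E|\bar G|^2\big\},\tag{3.2}$$
$$\mathbb E\,Y^2+\mathbb E\,r^2|\bar M|^2\le Cd_l/\rho^2 .\tag{3.3}$$

*Proof.* Let $W=\langle x\otimes x\rangle_\xi$. Each entry of $f''$ is a positive power of $x_i$ times a monomial of degree at most two in the other spins. By (2.1),
$$|\langle f''\rangle|^2+|\operatorname{Cov}(f'',\sigma_i)|^2\le\frac CN\,\varepsilon\Big(\rho^2+\rho q+|W|^2+\frac1N\Big).$$
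Since $\rho q+|W|^2\le|X|^2/\rho$ and $1/N\le\rho^2$, the expectation of the right side is at most $S_l$. By exchangeability, $\Gamma_l=\theta_l\,\mathbb E|\operatorname{Cov}(f,\sigma_i)|^2$. Applying (2.1) to $f'$ now gives (3.1).

Next, we have
$$\Gamma_{l+1}=\mathbb E\big[|\bar G|^2+\Pi\big],\qquad |\bar G|^2\le\|\delta X\|_2^2\le|\bar G|^2+\Pi/3 .\tag{3.4}$$
Together with $1-\theta_l(1-m_i^2)^2\ge\max\{m_i^2,1-\theta_l\}$, this gives (3.2).

The first block of $X$ is $\rho\mu$, so (3.2) controls the first three terms of $Y$. The function $A-\bar\mu\cdot\xi$ is odd and has gradient $\varepsilon\mu-\bar\mu$, so the Poincaré inequality controls the fourth.

It remains to bound $r^2|\bar M|^2$. Since $|m_i-b|\le|A-\bar\mu\cdot\xi|$ and $|\delta\mu|\le1$, we have $|b\,\bar M\xi|\le Y$. Symmetrizing under $\xi\to-\xi$ gives
$$\mathbb E_\xi\, b^2|\bar M\xi|^2\ge\tfrac12\mathbb E_\xi\tanh^2(\bar\mu\cdot\xi)|\bar M\xi|^2\ge c\,r^2|\bar M|^2 .$$
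In the last step we conditioned on $Z=\bar\mu\cdot\xi/r$ and used that $\mathbb E_\xi[|\bar M\xi|^2\mid Z]\ge|\bar M|^2$ when $|Z|\ge1$. ∎

In the next two lemmas, we assume that
$$\rho\le1/100,\qquad s_l\le2\rho,\qquad1-\theta_l\le2\rho .\tag{3.5}$$
We write $\hat q$ for the value of $q$ in $\mathcal S_l$. The first lemma shows that the deficit controls the atypical values of the magnetization.

**Lemma 3.4.** *Under (3.5),*
$$\mathbb E[\hat q^3;\ \hat q>128\rho]\le C(d_l/\rho^2+1/N).$$
*If in addition $s_l\ge\rho$, then*
$$\rho^3\,\mathbb P(r^2<\rho/400)\le C(d_l/\rho^2+1/N).$$

*Proof.* Put $\hat r=\sqrt{\hat q}$ and $\tilde Y=Y+N^{-1/2}$. By (2.1), both $|\hat r-r|$ and $|m_i-b|$ are at most $\tilde Y$. By (3.3), $\mathbb E\tilde Y^2\le C(d_l/\rho^2+1/N)$.

For $0<\eta\le1$, let $w(u)$ be either $(u-\eta)_+$ or $(\eta-u)_+$, and let
$$\Phi(u,v)=w(u)^2(u^2-\theta_lv^2).$$
Exchangeability gives $\mathbb E\,\Phi(\hat r,m_i)=0$. On $[0,1]\times[-1,1]$, the gradient of $\Phi$ is $C$-Lipschitz and is bounded by $Cw(u)(u^2+v^2+\eta^2)$.

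Let $\mathbb E_i$ denote the average over $h_i$ and $\xi$. Under $\mathbb E_i$, the variable $h_i+\bar\mu\cdot\xi$ is Gaussian with second moment $y=s_l^2+r^2\le2$. The inequalities $u^2-\frac23u^4\le\tanh^2u\le u^2/(1+\frac23u^2)$ and Jensen's inequality give
$$y-2y^2\le\mathbb E_ib^2\le y-y^2/4,\qquad\mathbb E_ib^4\le3y^2 .$$
A Taylor expansion of $\Phi$ at $(r,b)$ therefore yields
$$\big|\mathbb E\,w(r)^2(r^2-\theta_l\mathbb E_ib^2)\big|\le C\big(\mathbb E\,w(r)^2(y+\eta^2)^2\big)^{1/2}\big(\mathbb E\tilde Y^2\big)^{1/2}+C\,\mathbb E\tilde Y^2 .\tag{3.6}$$

First take $w=(u-\eta)_+$ with $\eta^2=8\rho$. When $r>\eta$,
$$r^2-\theta_l\mathbb E_ib^2\ge r^4/4-4\rho^2\ge r^4/8,\qquad y+\eta^2\le Cr^2 .$$
So (3.6) gives $\mathbb E\,w(r)^2r^4\le C\,\mathbb E\tilde Y^2$, and hence $\mathbb E[r^6;\,r>2\eta]\le C\,\mathbb E\tilde Y^2$. If $\hat r>4\eta$, then either $r\ge\hat r/2>2\eta$ or $\hat r^6\le\hat r^2\le4\tilde Y^2$. This proves the first claim.

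Now take $w=(\eta-u)_+$ with $\eta^2=\rho/100$. When $r<\eta$, we have $y\le\rho/20$. If $s_l\ge\rho$, it follows that
$$\theta_l\mathbb E_ib^2-r^2\ge s_l^2-(1-\theta_l)y-2y^2\ge\rho^2/2 .$$
So (3.6) gives $\rho^2\,\mathbb E\,w(r)^2\le C\,\mathbb E\tilde Y^2$. The second claim follows from Markov's inequality. ∎

We now bound the correlations by the deficit and the increment of a potential. Let $R_0=C_2\rho^{3/2}$, where the universal constant $C_2$ is chosen so that $|f(\mu)|\le R_0$ whenever $q\le128\rho$. Let
$$\Theta(X)=(|X|-R_0)_+^2,$$
and let $T_l$ be the expectation of $\Theta(\langle f\rangle)$ in $\mathcal S_l$.

**Lemma 3.5.** *Under (3.5),*
$$T_{l+1}\le C\big((\Gamma_l+\Gamma_{l+1})/\rho+d_l/\rho^2+1/N\big).\tag{3.7}$$
*Let $\Lambda\ge1$, and suppose that at least one of the conditions $s_l\ge\rho$, $\ 1-\theta_l\ge\rho$, $\ N\rho^3=\Lambda^2$ holds. Then also*
$$\Gamma_{l+1}\le4(T_{l+1}-T_l+S_l)+C\sqrt{d_lT_{l+1}}+Cd_l/\rho+C\Lambda^2\rho/N .\tag{3.8}$$

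*Proof.* Lemmas 3.2 and 3.4 give $T_l\le C(\Gamma_l/\rho+d_l/\rho^2+1/N)$. The function $\sqrt\Theta$ is $1$-Lipschitz and increasing in $|X|$, and $X-\langle f'\rangle=(1-m_i)\delta X$. Hence $T_{l+1}\le2T_l+8\Gamma_{l+1}$, which proves (3.7).

For (3.8), we bound $|\bar G|^2$ separately on the event $\mathcal L=\{\|X\|_2^2\ge8R_0^2\}$ and on its complement.

*On $\mathcal L$.* Write $\Theta(X)=\vartheta(|X|^2)$. The function $\vartheta$ is convex, with $\vartheta'(u)=(1-R_0/\sqrt u)_+$. Put $v=\|X-\bar X\|_2^2\ge|\bar G|^2$. By Jensen's inequality,
$$\mathbb E_\xi\Theta(X)\ge\vartheta(|\bar X|^2+v)\ge\Theta(\bar X)+\tfrac v2\,\vartheta'\big(|\bar X|^2+\tfrac v2\big)\ge\Theta(\bar X)+\tfrac14|\bar G|^2\mathbf 1_{\mathcal L}.$$
In particular, $\mathbb E\,\Theta(\bar X)\le T_{l+1}$. By (2.1) and (3.2), $\mathbb E|\langle f'\rangle-\bar X|^2\le Cd_l$. Using $\vartheta'\le1$ and the Lipschitz property of $\sqrt\Theta$, we obtain
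$$T_l\le\mathbb E\,\Theta(\langle f'\rangle)+S_l\le\mathbb E\,\Theta(\bar X)+C\sqrt{d_lT_{l+1}}+Cd_l+S_l .$$
The last two displays imply
$$\mathbb E[|\bar G|^2;\mathcal L]\le4(T_{l+1}-T_l+S_l)+C\sqrt{d_lT_{l+1}}+Cd_l .\tag{3.9}$$

*On $\mathcal L^c$.* Here $\mathbb E_\xi q\le C\rho$ and $\|W\|_2\le C\rho$. Since $0\le M\le W$ as matrices, also $|\bar M|\le C\rho$. We use the identities
$$\begin{aligned}\partial_dW_{ab}&=\partial_b\partial_d\mu_a+\mu_aM_{bd}+\mu_bM_{ad},\\ \partial_d\langle x_ax_bx_c\rangle_\xi&=\partial_c\partial_dW_{ab}+W_{ab}M_{cd}+\mu_c\,\partial_dW_{ab}.\end{aligned}$$
By the definition of $\Pi$,
$$\rho^2|\overline{\nabla^2\mu}|^2+\rho|\overline{\nabla^2W}|^2\le\Pi,\qquad \rho^2\|M-\bar M\|_2^2+\rho\|\nabla W-\overline{\nabla W}\|_2^2\le\Pi .$$
Averaging the first identity over $\xi$ and applying Cauchy–Schwarz gives $\|\nabla W\|_2^2\le C(\rho|\bar M|^2+\Pi/\rho^2)$. Averaging the second one then gives
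$$|\bar G|^2\le C\big(\rho^2|\bar M|^2+\Pi/\rho\big)\le C\big(\rho\,r^2|\bar M|^2+\rho^4\mathbf 1_{r^2<\rho/400}+\Pi/\rho\big).$$
By (3.2) and (3.3),
$$\mathbb E[|\bar G|^2;\mathcal L^c]\le Cd_l/\rho+C\rho^4\,\mathbb P(r^2<\rho/400).$$

In each of the three cases, the left side is at most $Cd_l/\rho+C\Lambda^2\rho/N$. If $s_l\ge\rho$, this follows from Lemma 3.4. If $N\rho^3=\Lambda^2$, we bound the probability by one. If $1-\theta_l\ge\rho$, then (3.2) gives $\mathbb E|\bar G|^2\le d_l/\rho$ directly. Combining this with (3.9), (3.4) and (3.2) proves (3.8). ∎

*Proof of Proposition 3.1.* Let $\Lambda\ge1$ be a large constant, to be chosen below. Constants $C$ do not depend on it. Define the nondecreasing sequence
$$\rho_k=\min\big\{1,\ \max\{s_k,\ 1-\theta_k,\ (\Lambda^2/N)^{1/3}\}\big\}.$$
Let $K$ be the maximum of $N\Gamma_k/\rho_k$ over $0\le k<N$, where each $\Gamma_k$ is computed with $\rho=\rho_k$. We will show that $K\le C_\Lambda$. Fix $k$, and use $\rho=\rho_k$ in all the systems $\mathcal S_l$ with $l\ge k$.

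*The case $\rho\ge1/100$.* If $(\Lambda^2/N)^{1/3}\ge1/100$, then $N\le C\Lambda^2$ and $N\Gamma_k/\rho\le C_\Lambda$ trivially. Otherwise, for every $l\ge k$, either $1-\theta_l\ge1/100$ or $s_l\ge1/100$. In the latter case, symmetrizing in $\xi$ gives
$$\mathbb E\,m_i^2|\delta X|^2\ge\tfrac12\mathbb E\tanh^2(h_i)\,\mathbb E|\delta X|^2\ge c\,\mathbb E|\delta X|^2 .$$
In both cases, (3.1) and (3.4) yield $\Gamma_l\le(1-c)\Gamma_{l+1}+C/N$. Thus $\Gamma_k\le C/N$.

*The case $\rho<1/100$.* Let $L=\lceil\Lambda/\rho\rceil$. Since $N\rho^3\ge\Lambda^2$, we have $L/N\le2\rho^2/\Lambda$. Also $k/N\le1-\theta_k\le\rho$, so $k+L<N$. For $k\le l\le k+L$, it follows that $\rho_l\le2\rho$ and that the hypotheses of Lemma 3.5 hold. Because $\gamma$ increases with $\rho$,
$$\Gamma^*:=\max_{k\le l\le k+L}\Gamma_l\le2K\rho/N .$$

Let $d,S,T$ be the averages of $d_l,S_l,T_{l+1}$ over $k\le l<k+L$. We use, in this order, the bound $|X|^2\le2R_0^2+2\Theta(X)$, the telescoped recursion (3.1), and (3.7):
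$$S\le\frac{C\rho^2}N+\frac{C\rho^2T}{\Lambda^2},\qquad d\le\frac{\rho\Gamma^*}\Lambda+S,\qquad T\le C\Big(\frac{\Gamma^*}\rho+\frac d{\rho^2}+\frac1N\Big).$$
For large $\Lambda$, these inequalities imply
$$T\le\frac C\rho\Big(\Gamma^*+\frac\rho N\Big),\qquad S\le C\rho\Big(\frac{\Gamma^*}{\Lambda^2}+\frac\rho N\Big),\qquad d\le C\rho\Big(\frac{\Gamma^*}{\Lambda}+\frac\rho N\Big).$$

Since the deficits are nonnegative, (3.1) also gives $\Gamma_k\le\Gamma_{l+1}+LS$ for $k\le l<k+L$. Multiply (3.8) by $(k+L-l)/L$ and sum over this range. The weights add up to at least $L/2$, and the weighted sum of $T_{l+1}-T_l$ equals $T-T_k\le T$. Therefore
$$\Gamma_k\le LS+C\Big(\frac TL+S+\sqrt{dT}+\frac d\rho+\frac{\Lambda^2\rho}N\Big)\le\frac{C\Gamma^*}{\sqrt\Lambda}+\frac{C\Lambda^2\rho}{N}.$$

The two cases together give $K\le CK/\sqrt\Lambda+C_\Lambda$. We fix $\Lambda$ large enough to absorb the first term. Then $\rho_0\asymp\rho_*$, and the claim follows from the case $k=0$ and Lemma 3.2. ∎

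## 4 Proof of the TAP Equations up to the Critical Temperature

We now fix a site $i$ of $\mathcal S_0$ and abbreviate
$$\mu_+=\varepsilon\mu,\qquad\mu_-=\delta\mu,\qquad\omega=q\chi+\langle|Q|^3\rangle,\qquad\lambda=q^2\chi+\langle Q^4\rangle .$$
Note that $\chi^{3/2}\le\omega$ and $\chi^2\le\lambda$. The measure $\langle\cdot\rangle_0$ is the SK model with parameters $N-1$ and $t(N-1)/N$. Proposition 3.1 and Young's inequality thus give, for $t\le1$,
$$\mathbb E\,\chi_0\le\frac C{N\rho_*},\qquad\mathbb E\,\omega_0\le\frac CN,\qquad\mathbb E\,\lambda_0\le\frac{C\rho_*}N .\tag{4.1}$$

**Lemma 4.1.** *Let $t\le1$, $s\in[0,1]$ and $p\ge2$. Then*
$$\|\chi(s\xi)\|_p\le C_p\chi_0,\qquad\|\omega(s\xi)\|_p\le C_p\omega_0,\qquad\|\lambda(s\xi)\|_p\le C_p\lambda_0,\qquad\|\mu(s\xi)-\mu_0\|_p\le C_p\sqrt{\chi_0}.$$
*Moreover, $\|\mu_+-\mu_0\|_2^2\le C\omega_0$ and $\|\varepsilon M-M_0\|_2^2\le C\lambda_0$.*

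*Proof.* We use a standard cavity comparison (compare [Tal1, Section 1.6]). Let $F\ge0$ be a function of at most four replicas. Jensen's inequality, applied to the partition function, gives
$$\langle F\rangle_{s\xi}\le\big\langle Fe^{s\xi\cdot\sum_a(x^a-\mu_0)}\big\rangle_0 .$$
By Minkowski's inequality,
$$\|\langle F\rangle_{s\xi}\|_p\le C_p\langle F\rangle_0 .\tag{4.2}$$
For $P=(x^1-x^2)\cdot(x^3-x^4)$ and any measure, $\langle|Q|^n\rangle\le\langle|P|^n\rangle\le4^n\langle|Q|^n\rangle$. So the moments $\langle|Q|^n\rangle$ with $n=2,3,4$ also satisfy (4.2). In particular, $\chi$ does.

Since $|x|$ is constant, differentiating $\Delta\Psi=|x|^2-|\mu|^2$ gives
$$\Delta\mu=-2M\mu,\qquad\Delta M=-2M^2-2(\nabla M)\mu .$$
For any smooth $F$ with bounded derivatives, the heat equation gives
$$\mathbb E_\xi F(s\xi)-F(0)=\frac12\int_0^{s^2}\mathbb E_\xi\Delta F(\sqrt u\,\xi)\,du .\tag{4.3}$$
Taking $F=\mu$ and using (2.2) proves the bound on $\mu(s\xi)-\mu_0$. Hence $\|q(s\xi)\|_p\le C_p(q_0+\chi_0)$, and the bounds on $\omega$ and $\lambda$ follow by Hölder's inequality.

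For the last two claims, note that $\|\varepsilon F-\bar F\|_2\le\|\nabla^2F\|_2$. Combine this with (4.3) and the pointwise bounds
$$|\nabla^2\mu|^2+|\Delta\mu|^2\le C\omega,\qquad|\nabla^2M|^2+|\Delta M|^2\le C\lambda.\qquad∎$$

Two consequences of Lemma 4.1 and (2.2) will be used repeatedly:
$$\|\mu_-\|_4+\|\mu_+-\mu_0\|_4+\|A-\xi\cdot\mu_0\|_4\le C\sqrt{\chi_0},\qquad\|m_i\|_4^2\le C\big(\min\{h^2,1\}+q_0+\chi_0\big).\tag{4.4}$$

*Proof of Theorem 1.2.* The bound on $\mathbb E\,m_{ij}^2$ follows from Proposition 3.1, because $\chi=(t/N)^2\sum_{i,j}m_{ij}^2$ for the SK Gibbs measure.

Since $\sum_kg_{ik}m_k^{(i)}=\xi\cdot\mu_0$, we have $|\mathcal E_i|\le|A-\xi\cdot\mu_0|$. The function $A-\xi\cdot\mu_0$ is odd and has gradient $\mu_+-\mu_0$. Hence $\|\mathcal E_i\|_2^2\le C\omega_0$, and (4.1) gives $\mathbb E\,\mathcal E_i^2\le C/N$.

Similarly, (2.1) shows that
$$\sqrt{t/N}\,(\mathcal E_{ij})_{j\ne i}=(1-m_i^2)\mu_--\operatorname{sech}^2(h+\xi\cdot\mu_0)M_0\xi .$$
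The squared norm of this vector is at most $2|\mu_--M_0\xi|^2+8\mathcal E_i^2|\mu_-|^2$. The function $\mu_--M_0\xi$ is odd and has gradient $\varepsilon M-M_0$. By Lemma 4.1 and (4.4), the $\xi$-average of the squared norm is at most $C\lambda_0$. Exchangeability and (4.1) now give the bound on $\mathcal E_{ij}$.

For $\mathcal T_i$, let $\mathcal N=\xi\cdot\nabla-\Delta$ and $B=\varepsilon\Psi$. The odd and even parts of the identity $\xi\cdot\mu=\mathcal N\Psi+|x|^2-|\mu|^2$ are
$$\xi\cdot\mu_+=\mathcal NA-2\mu_+\cdot\mu_-,\qquad\xi\cdot\mu_-=\mathcal NB+t-t/N-|\mu_+|^2-|\mu_-|^2 .$$
By (2.1),
$$\sum_kg_{ik}m_k=\xi\cdot(\mu_++m_i\mu_-),\qquad tq_N=\frac tNm_i^2+|\mu_++m_i\mu_-|^2 .\tag{4.5}$$
Substituting, we find the exact identity
$$\sum_kg_{ik}m_k-t(1-q_N)m_i-A=(\mathcal N-1)A+m_i\mathcal NB-(1-m_i^2)\Big(2\mu_+\cdot\mu_-+m_i|\mu_-|^2+\frac{tm_i}N\Big).$$
The absolute value of the left side bounds $|\mathcal T_i|$.

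Since $A$ is odd, $\|(\mathcal N-1)A\|_2^2\le\|\nabla^2A\|_2^2=\|\delta M\|_2^2\le\|\nabla M\|_2^2\le C\omega_0$. Since $\nabla B=\mu_-$, Meyer's inequality gives $\|\mathcal NB\|_4\le C\sqrt{\chi_0}$. Bounding the remaining terms with (4.4), we obtain
$$\|\mathcal T_i\|_2^2\le C\big(\omega_0+\rho_*\chi_0+N^{-2}\big).$$
By (4.1), the expectation of the right side is at most $C/N$. ∎

## 5 Proof of the Lower Bounds

We keep the notation of Section 4. Now $t\ge1$ is fixed, and constants may depend on $t$. They never depend on the parameter $a$ of Theorem 1.1.

The first lemma reduces the lower bound on $\mathcal E_i$ to the quantity $z=\mu_0\cdot M_0\mu_0\ge0$.

**Lemma 5.1.** *If $0<|h|\le1$, then $\mathbb E\,\mathcal E_i^2\ge c\,(\mathbb Ez)^2/\mathbb Eq_0$.*

*Proof.* With $\dot x=x-\mu_0$, put
$$u=h+\xi\cdot\mu_0,\qquad\mathsf s=\langle\sinh(\xi\cdot\dot x)\rangle_0,\qquad\mathsf c=\langle\cosh(\xi\cdot\dot x)\rangle_0 .$$
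The addition formulas give
$$\mathcal E_i=\frac{\mathsf s}{\cosh u\,(\mathsf c\cosh u+\mathsf s\sinh u)} .$$
Hence $|\mathsf s|\le2\mathsf c\cosh^2(u)|\mathcal E_i|$. The variables $\mathsf c$ and $\cosh u$ have bounded moments of every order in $\xi$, so
$$|\mathbb E_\xi[\mathsf s\,\xi\cdot\mu_0]|\le C\sqrt{q_0}\,\|\mathcal E_i\|_2 .$$

On the other hand, let $y=\mu_0\cdot\dot x$. Then $|y|\le2t$, $\langle y\rangle_0=0$ and $|\dot x|^2=|x|^2-q_0-2y$. Gaussian integration gives
$$\mathbb E_\xi[\mathsf s\,\xi\cdot\mu_0]=\langle ye^{|\dot x|^2/2}\rangle_0=e^{(|x|^2-q_0)/2}\langle y(e^{-y}-1)\rangle_0\le-c\langle y^2\rangle_0=-cz .$$
Thus $z\le C\sqrt{q_0}\,\|\mathcal E_i\|_2$. We conclude by taking expectations and using Cauchy–Schwarz. ∎

Next, replace the field at site $j$ by $h_j=h\tau_j$, with independent uniform signs $\tau_j$. By the change of variables $\sigma_j\to\tau_j\sigma_j$, $g_{jk}\to\tau_j\tau_kg_{jk}$, this does not affect the laws of $q_0$, $\chi_0$, $z$, $q_N$, $|\mathcal E_i|$, $|\mathcal E_{ij}|$ or $m_i\mathcal T_i$.

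Let $\tau^j$ denote $\tau$ with the $j$-th sign flipped. For an odd function $F$ of $\tau$, the Poincaré inequality on the cube reads
$$\mathbb E|F|^2\le\tfrac14\sum_j\mathbb E|F(\tau)-F(\tau^j)|^2 .\tag{5.1}$$
Every Gibbs average satisfies $\partial_{h_j}^2\langle\phi\rangle=-2\langle\sigma_j\rangle\,\partial_{h_j}\langle\phi\rangle$. For $|h|\le1$, the derivative $\partial_{h_j}\langle\phi\rangle$ therefore changes by at most a bounded factor as $h_j$ moves between $-h$ and $h$.

It is observed in [ABSY] that the two point equation is the derivative of the one point equation in the field. This lets us transfer lower bounds from one to the other.

**Lemma 5.2.** *For sufficiently small $|h|$ and $j\ne i$,*
$$\mathbb E\,\mathcal E_i^2\le CNh^2\Big(\mathbb E\,\mathcal E_{ij}^2+h^2\,\mathbb E[m_{ij}^2+\chi_0]\Big).$$

*Proof.* We apply (5.1) to $\mathcal E_i$, which is odd in $\tau$. For $j\ne i$, we have $\partial_{h_j}\mathcal E_i=\mathcal E_{ij}$. Put $\beta_j=\sum_lg_{il}m^{(i)}_{lj}$. By the preceding observation,
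$$|\partial_{h_j}^2\mathcal E_i|\le C\big(|m_{ij}|+|\beta_j|+\beta_j^2\big)$$
on the whole interval between $-h$ and $h$, with the right side evaluated at $h_j=h\tau_j$.

Given the cavity system, $\beta_j$ is a centered Gaussian of variance at most $t$. By exchangeability, $\mathbb E\beta_j^2\le2\mathbb E\chi_0$. Thus $\mathbb E[\beta_j^2+\beta_j^4]\le C\,\mathbb E\chi_0$. Taylor's formula now bounds the terms $j\ne i$ in (5.1) as claimed.

Finally, $|\partial_{h_i}\mathcal E_i|\le2|\mathcal E_i|$. So the term $j=i$ is at most $Ch^2\,\mathbb E\,\mathcal E_i^2$ and can be absorbed into the left side. ∎

*Proof of Theorem 1.1(a).* Let $t=1$ and $h=aN^{-1/3}$ with $0<a\le1$. By (4.1),
$$\mathbb E\chi_0\le CN^{-2/3},\qquad\mathbb E\omega_0\le CN^{-1},\qquad\mathbb E\chi_0^2\le CN^{-4/3}.$$

We first show that the magnetization is small. With the signed field,
$$\sum_j|\mu_0(\tau)-\mu_0(\tau^j)|^2\le CNh^2\chi_0 .$$
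Apply (5.1) to the odd functions $\mu_0$ and $|\mu_0|\mu_0$, using the symmetry $\tau\leftrightarrow\tau^j$ for the second. This gives $\mathbb Eq_0\le CNh^2\,\mathbb E\chi_0$ and $\mathbb Eq_0^2\le CNh^2\,\mathbb E[q_0\chi_0]$. By Cauchy–Schwarz,
$$\mathbb Eq_0\le Ca^2N^{-1/3},\qquad\mathbb Eq_0^2\le Ca^4N^{-2/3}.\tag{5.2}$$

We now return to the constant field and show that self-consistency forces $z$ to be large. Exchangeability gives $\mathbb E\,m_i^2=\mathbb E\,q_N$. By Lemma 4.1,
$$\|\mu_+\|_2^2\le|\bar\mu|^2+C\omega_0\le\|A\|_2^2+C\omega_0 .$$
By (4.4), $\mathbb E\,m_i^2|\mu_-|^2\le C/N$. So (4.5) yields
$$\mathbb E\,m_i^2\le\mathbb EA^2+2\,\mathbb E[m_i\,\mu_+\cdot\mu_-]+C/N .$$
In the other direction, $\tanh^2u\ge u^2-u^4$ and $\mathbb E_\xi A=0$. Together with (4.4) and (5.2), this gives
$$\mathbb E\,m_i^2\ge h^2+\mathbb EA^2-Ca^4N^{-2/3}-CN^{-4/3}.$$
Moreover, (4.4) and (5.2) imply
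$$|\mathbb E[m_i(\mu_+-\mu_0)\cdot\mu_-]|\le C(\mathbb E\,m_i^2)^{1/2}(\mathbb E\chi_0^2)^{1/2}\le CN^{-5/6}.$$
Combining these estimates, we find that for small $a$ and $N\ge N_0(a)$,
$$\mathbb E[m_i\,\mu_0\cdot\mu_-]\ge\tfrac14a^2N^{-2/3}.\tag{5.3}$$

The function $\mu_0\cdot\mu_-$ is odd and has gradient $(\varepsilon M)\mu_0$. Since $M\ge0$,
$$|M\mu_0|^2\le\sqrt\chi\,\big\langle(\mu_0\cdot(x-\mu_0))^2\big\rangle_\xi .$$
The Poincaré inequality and (4.2) therefore give $\|\mu_0\cdot\mu_-\|_2^2\le C\sqrt{\chi_0}\,z$. For $N\geq N_0(a)$, it follows that
$$\mathbb E[m_i\,\mu_0\cdot\mu_-]\le C\big(\mathbb E[(h^2+q_0+\chi_0)\sqrt{\chi_0}]\big)^{1/2}(\mathbb Ez)^{1/2}\le CaN^{-1/3}(\mathbb Ez)^{1/2}.$$
Comparing with (5.3) gives $\mathbb Ez\ge ca^2N^{-2/3}$. Lemma 5.1 and (5.2) then yield $\mathbb E\,\mathcal E_i^2\ge ca^2/N$.

Finally, insert this bound into Lemma 5.2 and use $\mathbb E\,m_{ij}^2\le CN^{-2/3}$ from Theorem 1.2. We obtain
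$$\mathbb E\,\mathcal E_{ij}^2\ge(c-Ca^2)N^{-4/3},$$
which proves the second bound for small $a$. ∎

*Proof of Theorem 1.1(b).* We need two known facts about the model with $h=0$ and $\beta=\sqrt t$. First, the limiting free energy is differentiable in $\beta$, with derivative $\frac\beta2\big(1-\int u^2\,\zeta(du)\big)$, where $\zeta$ is the Parisi measure [Tal3, Pan]. Second, $\zeta$ is not the point mass at $0$ when $\beta>1$ [Ton].

At finite $N$, the free energy is convex in $\beta$ with derivative $\frac\beta2(1-\mathbb E\langle R_{1,2}^2\rangle)$. Hence $\liminf\mathbb E\langle R_{1,2}^2\rangle>0$ along any sequence $t_N\to t>1$.

In this paragraph, $\mu,M,q,\chi$ refer either to the full system or to the cavity system, and a star denotes zero field. We have just seen that $\mathbb E\chi_*\ge c$ for large $N$. The signed field $aN^{-1/2}\tau$, with $a\le1$, tilts $\langle\cdot\rangle_*$ by $e^{ay}$, where $y=N^{-1/2}\tau\cdot\sigma$. For each $\sigma$, the variable $y$ is $1$-subgaussian in $\tau$. Also $\langle y\rangle_*=0$ and $\langle e^{ay}\rangle_*\ge1$. Expanding the exponential gives, in every $L^p$ and uniformly in $N$,
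$$\mu=at^{-1/2}M_*\tau+O(a^2),\qquad M=M_*+O(a),\qquad m_j=O(a).$$
Therefore
$$\mathbb Eq=\frac{a^2}t\,\mathbb E\chi_*+O(a^3),\qquad\mathbb E\,\mu\cdot M\mu=\frac{a^2}t\,\mathbb E\operatorname{tr}M_*^3+O(a^3).$$
Since $\operatorname{tr}M_*\le t$, we have $\operatorname{tr}M_*^3\ge\chi_*^2/t$. For small $a$, both expectations are thus of order $a^2$.

Lemma 5.1 now gives $\mathbb E\,\mathcal E_i^2\ge ca^2$. Lemma 5.2 then gives $\mathbb E\,\mathcal E_{ij}^2\ge c-C/N$.

It remains to treat $\mathcal T_i$. Let $J=(g_{jk})$ and $u_j=h\tau_j+(Jm)_j-t(1-q_N)m_j$. Since $|u-\tanh u|\le|u|^{3/2}$,
$$\frac1N\sum_jm_j\mathcal T_j\ge(1+t-\|J\|_{\rm op})q_N-tq_N^2-|h|-\frac1N\sum_j|m_j||u_j|^{3/2}.$$
The norm $\|J\|_{\rm op}$ converges to $2\sqrt t$ in every $L^p$. In particular, $\mathbb Eu_j^2\le Ca^2$. By Hölder's inequality, the last sum has expectation $O(a^{5/2})$. Hence, for small $a$ and large $N$,
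$$\mathbb E\,m_i\mathcal T_i\ge(\sqrt t-1)^2\,\mathbb Eq_N-Ca^{5/2}-o(1)\ge ca^2 .$$
Since $\mathbb E\,m_i^2\le Ca^2$, Cauchy–Schwarz gives $\mathbb E\,\mathcal T_i^2\ge ca^2$. Fixing a small $a$ completes the proof. ∎
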